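\documentclass[times,numbers]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Piv}{\operatorname{Piv}}

\begin{document}

\begin{frontmatter}

\title{Data Shapley in Polylogarithmically Many Training Runs\\ for Every VC Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Data Shapley values are defined by retraining, and general-purpose estimators need on the order of $N$ training runs to value $N$ points. Known guarantees for faster methods rely on smoothness or on a special model. We show that classification by exact regularized empirical risk minimization requires neither. For every class of VC dimension $D$, all $N$ values can be estimated at the training cost of $\mathrm{poly}(D,\log N,1/\varepsilon)$ full runs. The Euclidean error is $\varepsilon$ times the fluctuation of the utility under subsampling. The subsets are chosen in advance, and the same runs serve every validation metric. For classes of infinite VC dimension, $\Omega(N)$ runs are necessary in the worst case. The proof rests on a new stability theorem: resampling a $1/\mathrm{poly}(D,\log N)$ fraction of a random training subset usually leaves the minimizer exactly unchanged.
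\end{abstract}

\begin{keyword}
Data valuation, Shapley value, VC dimension, Error estimation, Convergence analysis.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Data valuation divides the performance of a learned model among its training points. The standard rule is the Shapley value~\cite{shapley,ghorbani}. If $U(S)$ is the performance after training on a coalition $S\subseteq[N]$, point $i$ receives
\[
\phi_i=\frac1N\sum_{S\subseteq[N]\setminus\{i\}}\binom{N-1}{|S|}^{-1}\bigl[U(S\cup\{i\})-U(S)\bigr].
\]
This definition involves $2^N$ training runs. The main computational question is how few suffice to approximate $\phi$ with a proven error.

Liang et al.~\cite{nddv} proposed reading scores from the state and co-state of a single controlled trajectory. Liang, Gao and Zhang~\cite{source} then sought error and convergence guarantees for that method. Their estimates concern the training and meta losses, and do not bound the distance from the scores to $\phi$. The current version of~\cite{nddv} gives conditional comparisons and expressly makes no unconditional claim. We pursue the underlying goal of provable valuation with little retraining, by a different method.

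Existing guarantees are of two kinds. Estimators that observe only $U$ apply to any learner, but their bounds for a fixed Euclidean error require a number of runs at least linear in $N$~\cite{jia,musco,chen,adalina}. Faster approaches use nearest-neighbor or local structure~\cite{knn,local}, or expansions and population limits for regular models~\cite{tamine,scale,density}. In-Run Shapley~\cite{inrun} values a different game, and Gunn's sketch~\cite{gunn} predicts small deletions under a decay condition on Taylor coefficients. To our knowledge, no sublinear bound was known for general hypothesis classes, where the trained model jumps as data are added and has no useful derivative.

This paper treats exact risk minimization with a binary loss, and proves the following.
\begin{itemize}
\item \textbf{Polylogarithmic training cost.} For any class of VC dimension $D$ and any regularizer, all Shapley values can be estimated at the cost of $\mathrm{poly}(D,\log N,1/\varepsilon)$ full runs (Theorem~\ref{thm:main}). For random samples and test accuracy, the absolute error summed over all $N$ points is at most $\varepsilon$ (Corollary~\ref{cor:iid}).
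\item \textbf{One set of runs for all targets.} The runs do not depend on the validation metric, so they also attribute each individual test prediction. The same holds for Banzhaf values~\cite{banzhaf}, which are the coefficients of linear datamodels on uniform subsets~\cite{datamodels,saunshi}.
\item \textbf{Exact stability of the minimizer.} If the learner has at most $K$ possible outputs, resampling a $\delta$ fraction of a uniform coalition changes the output with probability $O(\delta^{1/15}\log K)$ (Theorem~\ref{thm:stability}).
\item \textbf{A dichotomy.} Infinite VC dimension forces a worst-case cost of $\Omega(N)$ runs. So does observing only utility values, even for three hypotheses (Theorem~\ref{thm:lower}).
\end{itemize}

The closest stability result we know is due to Caponnetto and Rakhlin~\cite{caponnetto}: over Donsker classes, changing $o(\sqrt N)$ samples moves the minimizer little in $L^2$. Kane~\cite{kane} proved that an intersection of $K$ halfspaces has noise sensitivity $O(\sqrt{\delta\log K})$. His bound applies to the region where one given model wins, but summing it over models loses a factor $K$. We need a bound relative to the measure of each region. Lemma~\ref{lem:enlarge} provides one, as a relative analogue of Nazarov's inequality~\cite{nazarov}. We borrow random restrictions from circuit complexity~\cite{hastad}, the division into narrow and wide constraints from Servedio and Tan~\cite{servedio}, and the coding lemma of Paturi, Pudl\'ak and Zane~\cite{ppz}.

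\section{Problem Formulation and Preliminaries}

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $N\ge2$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. The concentration inequalities used below can be found in~\cite{blm}.

\subsection{Learning Rule}

Let $\mathcal H$ be a set of models. Let $\ell_i(h)$ be the loss of $h$ on point $i$, and let $r:\mathcal H\to\mathbb R$ be any penalty. Training on $S$ returns
\begin{equation}\label{eq:erm}
h(S)=\operatorname*{arg\,min}_{h\in\mathcal H}\Bigl\{r(h)+\sum_{i\in S}\ell_i(h)\Bigr\}.
\end{equation}
Ties are broken by a fixed order on $\mathcal H$. The models may be halfspaces, decision trees or neural networks, for example.

\subsection{Utility and Valuation}

The utility is $U(S)=F(h(S))$, for an arbitrary function $F:\mathcal H\to\mathbb R$. Let $S_p$ contain each point independently with probability $p$, and put
\[
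\beta_i(p)=\E\bigl[U(S_p\cup\{i\})-U(S_p\setminus\{i\})\bigr],
\qquad \sigma(p)^2=\operatorname{Var}U(S_p).
\]
The Banzhaf value is $\beta(1/2)$. We use two standard facts:
\begin{equation}\label{eq:owen}
\phi=\int_0^1\beta(p)\,dp,\qquad p(1-p)\|\beta(p)\|^2\le\sigma(p)^2 .
\end{equation}
The first is Owen's formula~\cite{owen}. The second is Bessel's inequality for the normalized inclusion indicators. Errors will be measured against the fluctuation
\begin{equation}\label{eq:V}
V=\int_0^1\frac{\sigma(p)^2}{1-p}\,dp .
\end{equation}
If $|F|\le1$, then $\sigma(p)^2\le\min\{1,4N(1-p)\}$, so $V=O(\log N)$. In Corollary~\ref{cor:iid} it is of order at most $D\log N/N$.

\subsection{Training Cost}\label{sec:cost}

An algorithm obtains models only by training. For the models it has obtained, it can evaluate $\ell_i$, $r$, $F$ and the tie-breaking order. A run on $S$ has cost $|S|/N$, so one unit of cost is one run on the full dataset. The empty coalition needs to be trained only once.

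\subsection{Assumptions}

\begin{assumption}\label{as:binary}
The losses lie in $\{0,1\}$, and the minimizer~\eqref{eq:erm} exists for every $S$.
\end{assumption}

\begin{assumption}\label{as:K}
The map $S\mapsto h(S)$ takes at most $K$ values, for a known $K\ge2$.
\end{assumption}

If two models have the same loss vector, one of them beats the other on every coalition. Distinct outputs therefore have distinct loss vectors. If the loss class has VC dimension $D\ge1$, Sauer's lemma allows
\[
\log K=D\log(N+1).
\]
For binary classification, $D$ is the usual VC dimension of $\mathcal H$. For models stored in $B$ bits one may take $K=2^B$.

\section{Error Estimate}\label{sec:error}

We show that once most of a random coalition is fixed, only a constant number of models can still plausibly win. Assumptions~\ref{as:binary} and~\ref{as:K} hold throughout this section and the next.

Consider a dataset of any size $n$, and discard the models that are never selected. Encode a coalition by $x\in\{-1,1\}^n$, with $x_i=1$ for inclusion, and let $x$ be uniform. A \emph{$\delta$-restriction} is a set $J$, independent of $x$, that contains each index independently with probability $\delta$. Its \emph{center} $\bar x$ is $x$ with the coordinates in $J$ set to zero. A \emph{completion} is a point of the cube that agrees with $\bar x$ outside $J$. Given $\bar x$, the point $x$ is a uniform completion.

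\subsection{Auxiliary Lemma: Centroids and Pivotal Coordinates}

Both parts of the first lemma are known. Part (a) is the level-one inequality (see~\cite{odonnell}), and part (b) is from~\cite{ppz}.

\begin{lemma}\label{lem:aux}
(a) A subset of the cube with density $g>0$ has a centroid $c$ satisfying $\|c\|^2\le2\log(1/g)$.

(b) Let $Q$ be the solution set of a family of constraints, each involving at most $s$ coordinates. For $y\in Q$, let $\Piv(y)$ be the set of coordinates whose flip takes $y$ out of $Q$. Then
\[
\sum_{y\in Q}2^{-n+|\Piv(y)|/s}\le1 .
\]
\end{lemma}

\begin{proof}
(a) Jensen's inequality on the subset gives $e^{\|c\|^2}\le g^{-1}\E e^{\ip{c}{x}}\le g^{-1}e^{\|c\|^2/2}$.

(b) Assign the coordinates in a uniformly random order. If a coordinate is the last unassigned one of some constraint and exactly one value satisfies that constraint, use this value, taking the first such constraint. Otherwise toss a fair coin. For $i\in\Piv(y)$, fix a constraint that is violated when $y_i$ is flipped. Coordinate $i$ comes last in it with probability at least $1/s$. By Jensen's inequality, the procedure outputs $y$ with probability at least $2^{-n+|\Piv(y)|/s}$. Sum over $y$.
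\end{proof}

\subsection{Bound on the Enlarged Cell}

Fix a model $h$, and let $C=\{x:h(x)=h\}$ be its \emph{cell}. Reverse the sign of every coordinate $i$ with $\ell_i(h)=1$. This preserves the uniform distribution.

Let $h'$ be another model, and let $I\ne\emptyset$ be the set of points where its loss differs from that of $h$. In the new coordinates, the objective of $h'$ minus that of $h$ is a constant plus $\frac12\sum_{i\in I}x_i$. Hence $C$ is defined by fewer than $K$ constraints
\begin{equation}\label{eq:cell}
\ip{n_I}{x}\ge b_I,\qquad n_I=\mathbf 1_I/\sqrt{|I|},
\end{equation}
where the thresholds $b_I$ absorb the tie-breaking. \emph{All the normals $n_I$ are nonnegative}, so raising a coordinate never violates a constraint. This is what the binary loss provides.

Let $L\ge\max\{20,6\log K\}$, and set
\begin{gather*}
\alpha=\frac1{128L},\qquad \theta=\frac{\sqrt\alpha}{64},\qquad k=\Bigl\lceil\frac{1024L}{\alpha}\Bigr\rceil,\qquad \nu=\frac{\theta^2}{4L},\\
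\lambda=\frac1{L\sqrt k},\qquad t=\frac{\lambda\nu}{8k},\qquad s=\Bigl\lceil\Bigl(\frac{8L}{t}\Bigr)^2\Bigr\rceil .
\end{gather*}
Then $2t\le\theta$, $t=\Theta(L^{-6})$ and $s=\Theta(L^{14})$. Call a constraint \emph{narrow} if $|I|\le s$, and \emph{wide} otherwise. The enlarged cell $C^+$ is obtained by lowering every wide threshold to $b_I-2t$.

Suppose that $\rho\in\{\theta,t\}$ and that $\bar x$ is the center of a restriction of density at most $\rho^2/(4L)$. For wide $I$, the sum $\ip{n_I}{x-\bar x}$ has variance at most $\rho^2/(4L)$, and its terms are bounded by $\rho/(8L)$. Bernstein's inequality gives
\begin{equation}\label{eq:bernstein}
\PP\bigl(|\ip{n_I}{x-\bar x}|>\rho\bigr)\le2e^{-L}.
\end{equation}

Call a family $\mathcal F$ of wide constraints \emph{separated} if $\ip{n_I}{n_{I'}}<1/k$ for all distinct members. If also $|\mathcal F|\le k$, then
\begin{equation}\label{eq:w}
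w=\sum_{I\in\mathcal F}n_I\quad\text{satisfies}\quad\|w\|^2\le2k .
\end{equation}
We first show that few points lie close to many separated constraints.

\begin{lemma}\label{lem:tight}
Let $A$ be the set of $x\in C^+$ with the following two properties. First, $|\ip{n_I}{x}|\le\sqrt{2L}$ for every wide $I$. Second, some separated family $\mathcal F$ of size $k$ satisfies $\ip{n_I}{x}\le b_I+2\theta$ for all $I\in\mathcal F$. Then $\PP(A)\le e^{-L}$.
\end{lemma}

\begin{proof}
Obtain $x'$ from $x$ by resampling each coordinate with probability $\alpha$. This noise operator is self-adjoint, has nonnegative eigenvalues and fixes constants. Therefore
\[
\PP(A)^2\le\PP(x\in A,\ x'\in A)\le\PP(A)\max_{x\in A}\PP(x'\in C^+\mid x).
\]
Fix $x\in A$ together with its family $\mathcal F$, and put $Z_I=\ip{n_I}{x'-x}$ for $I\in\mathcal F$. Its mean satisfies $|\E Z_I|\le\alpha\sqrt{2L}=\sqrt\alpha/8$. Its variance is $v=1-(1-\alpha)^2\ge\alpha$, and its fourth central moment is at most $3v^2+4v/|I|\le4v^2$. H\"older's inequality gives $\E|Z_I-\E Z_I|\ge\sqrt v/2$. So the negative part satisfies
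\[
\E Z_I^-\ge\sqrt\alpha/4-\sqrt\alpha/8=\sqrt\alpha/8 .
\]
Thus $f=\sum_{I\in\mathcal F}Z_I^-$ has mean at least $k\sqrt\alpha/8$.

If $x'\in C^+$, then $Z_I\ge-2\theta-2t\ge-3\theta$ for each $I\in\mathcal F$, so $f\le k\sqrt\alpha/16$. Changing $x'_i$ changes $f$ by at most $2w_i$. McDiarmid's inequality and~\eqref{eq:w} yield
\[
\PP(x'\in C^+\mid x)\le\exp\Bigl(-\frac{2(k\sqrt\alpha/16)^2}{8k}\Bigr)=e^{-k\alpha/1024}\le e^{-L}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:enlarge}
The enlarged cell satisfies
\[
\PP(C^+)\le e^{1/L}\,\PP(C)^{1-1/L}+7K^2e^{-L}.
\]
\end{lemma}

\begin{proof}
We move points of $C^+$ into $C$ by a random map that barely changes the uniform distribution.

\emph{The map.} Draw a $\nu$-restriction $J$ with center $\bar x$. Let $\mathcal N$ be the set of wide $I$ with $\ip{n_I}{\bar x}\le b_I+\theta$. Choose a separated family $\mathcal F\subseteq\mathcal N$ greedily in a fixed order, stopping when it is maximal or has $k$ members. Define $w$ by~\eqref{eq:w}. It depends only on $\bar x$, and $0\le\lambda w_i\le\sqrt2/L\le1$. Obtain $y\ge x$ by setting each coordinate $i\in J$ to $+1$ independently with probability $\lambda w_i$.

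\emph{The change of measure.} Given $\bar x$, the law of $y$ has density
\[
\Lambda(x)=\prod_{i\in J}(1+\lambda w_ix_i)\le\exp\Bigl(\lambda\sum_{i\in J}w_ix_i\Bigr)
\]
with respect to a uniform completion. By~\eqref{eq:w}, $\E\Lambda^L\le e^{L^2\lambda^2k}=e$. H\"older's inequality gives
\begin{equation}\label{eq:measure}
\PP(y\in C)=\E[\mathbf 1_C\Lambda]\le e^{1/L}\,\PP(C)^{1-1/L}.
\end{equation}

\emph{The exceptional events.} Call wide constraints $I,I'$ \emph{linked} if $\ip{n_I}{n_{I'}}\ge1/k$, allowing $I=I'$. We exclude the following events.
\begin{enumerate}
\item Some wide $I$ has $|\ip{n_I}{x}|>\sqrt{2L}$, or $x\in A$. By Hoeffding's inequality and Lemma~\ref{lem:tight}, this has probability at most $(2K+1)e^{-L}$.
\item Some wide $I$ has $|\ip{n_I}{x-\bar x}|>\theta$. By~\eqref{eq:bernstein}, this has probability at most $2Ke^{-L}$.
\item Some linked pair has $|I\cap I'\cap J|<\nu|I\cap I'|/2$. Here $|I\cap I'|\ge s/k$ and $\nu s/(8k)\ge L$, so Chernoff's bound gives probability at most $K^2e^{-L}$.
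\item Event 3 does not occur, but some $I$ linked to a member $I'$ of $\mathcal F$ has $\ip{n_I}{y-x}<2t$.
\end{enumerate}
To bound event 4, condition on a center for which event 3 does not occur. The number of $i\in I$ with $y_i\ne x_i$ is then a sum of independent indicators, with mean at least
\[
\frac{\nu|I\cap I'|}{2}\cdot\frac{\lambda}{2\sqrt{|I'|}}\ \ge\ \frac{\lambda\nu}{4k}\sqrt{|I|}\ =\ 2t\sqrt{|I|}\ \ge\ 16L .
\]
By Chernoff's bound, this number is below $t\sqrt{|I|}$ with probability at most $e^{-L}$. Each changed coordinate raises $\ip{n_I}{\cdot}$ by $2/\sqrt{|I|}$. So event 4 has probability at most $Ke^{-L}$, and the four events together have probability at most $7K^2e^{-L}$.

\emph{The image.} Suppose that $x\in C^+$ and that none of these events occurs. Every $I\in\mathcal F$ has $\ip{n_I}{x}\le b_I+2\theta$. Since $x\notin A$, it follows that $|\mathcal F|<k$, so $\mathcal F$ is maximal. Every $I\in\mathcal N$ is therefore linked to a member of $\mathcal F$, and $\ip{n_I}{y}\ge\ip{n_I}{x}+2t\ge b_I$. The wide constraints outside $\mathcal N$ and all narrow constraints already hold at $x$, hence also at $y$. Thus $y\in C$, and~\eqref{eq:measure} proves the lemma.
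\end{proof}

\subsection{Main Stability Estimate}

\begin{theorem}\label{thm:stability}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $L\ge\max\{20,6\log K\}$ and $\delta\le c_0L^{-15}$. Then one can assign to the center $\bar x$ of a $\delta$-restriction a list of models $\mathcal L(\bar x)$ such that
\begin{equation}\label{eq:list}
\E|\mathcal L(\bar x)|\le(eK^2)^{1/L}+22e^{-L/2}\le2,
\qquad
\PP\bigl(h(x)\notin\mathcal L(\bar x)\bigr)\le e^{-L/2}.
\end{equation}
Consequently, for any $\delta\in(0,1)$, if $x'$ is obtained by resampling each coordinate of $x$ with probability $\delta$, then
\[
\PP\bigl(h(x')\ne h(x)\bigr)=O(\delta^{1/15}\log K).
\]
\end{theorem}

\begin{proof}
Choose $c_0$ so that $c_0L^{-15}\le1/(2sL)$. Fix $h$ and use the coordinates of~\eqref{eq:cell}. Let $Q$ be the solution set of the narrow constraints. Put $h$ on the list if both of the following hold:
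\begin{itemize}
\item $\ip{n_I}{\bar x}\ge b_I-t$ for every wide $I$;
\item the completion equal to $+1$ on $J$ belongs to $Q$.
\end{itemize}
Let $G$ be the event that $|\ip{n_I}{x-\bar x}|\le t$ for all wide $I$. Since $\delta\le t^2/(4L)$, \eqref{eq:bernstein} gives $\PP(G^c)\le2Ke^{-L}$. If $x\in C$ and $G$ holds, then $h$ is listed. Summing over $h$, we see that $h(x)$ is unlisted with probability at most $2K^2e^{-L}\le e^{-L/2}$.

Conversely, suppose that $h$ is listed and $G$ holds. Then $x$ satisfies the wide constraints of $C^+$. Take an inclusion-minimal set $T\subseteq\{i\in J:x_i=-1\}$ whose flip gives a point $y\in Q$. Then $y\in C^+$, and $T\subseteq\Piv(y)$ by minimality. For a fixed pair $(y,T)$, the probability that $T\subseteq J$ and that $x$ equals $y$ flipped on $T$ is $2^{-n}\delta^{|T|}$. Hence
\[
\PP(h\in\mathcal L,\ G)\le\sum_{y\in C^+}2^{-n}(1+\delta)^{|\Piv(y)|}\le\PP(C^+)^{1-1/L}.
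\]
The last step uses H\"older's inequality, the bound $(1+\delta)^L\le2^{1/s}$, and Lemma~\ref{lem:aux}(b). Lemma~\ref{lem:enlarge} now gives
\[
\PP(h\in\mathcal L)\le e^{1/L}\,\PP(C)^{1-2/L}+22K^2e^{-L}.
\]
The cells partition the cube, so $\sum_C\PP(C)^{1-2/L}\le K^{2/L}$ by concavity. Also $K^3e^{-L}\le e^{-L/2}$. This proves~\eqref{eq:list}.

For the last claim take $L=(c_0/\delta)^{1/15}$. If $L<\max\{20,6\log K\}$, the claim is trivial. Otherwise view $x$ and $x'$ as two completions of one center. Their models differ only if one is unlisted or $|\mathcal L|\ge2$. Since $\PP(|\mathcal L|\ge2)\le\E|\mathcal L|-\PP(\mathcal L\ne\emptyset)$, this has probability at most $\E|\mathcal L|-1+3e^{-L/2}=O(L^{-1}\log K)$.
\end{proof}

\section{Convergence Analysis}

By Theorem~\ref{thm:stability}, a small library of trained models contains the winner for almost every completion of a given center. Retraining on those completions can then be replaced by choosing the best model in the library. Algorithm~\ref{alg:block} uses this to average over many coalitions without training on them. We write $\bar p=\min\{p,1-p\}$ and fix $\delta=c_0L^{-15}$.

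\begin{algorithm}[h]
\caption{One valuation block at inclusion probability $p$}\label{alg:block}
\begin{algorithmic}[1]
\State Mark each point active independently with probability $2\bar p$. Exclude all inactive points if $p\le1/2$, and include them otherwise.
\State On the active points, draw a uniform $x$ and a $\delta$-restriction with center $\bar x$.
\State Draw $m$ further uniform completions $x^1,\dots,x^m$, and an independent coalition $S^\circ$ distributed as $S_p$.
\State Train on $x,x^1,\dots,x^m$ and $S^\circ$.
\State Let $\widehat C$ be the set of completions at which $h(x)$ is the best of the models $h(x),h(x^1),\dots,h(x^m)$.
\State Draw $(Nm)^2$ uniform completions $z$, and average $z-\bar x$ over those in $\widehat C$. Use $0$ if there are none.
\State Project this average onto the ball of radius $\sqrt L$, and extend it by zero to obtain $\hat c\in\mathbb R^N$.
\State \Return $Y_p=\bigl(U(x)-U(S^\circ)\bigr)\,\hat c/(\delta\bar p)$.
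\end{algorithmic}
\end{algorithm}

Membership in $\widehat C$ is decided from the losses, penalties and order of the models already trained. Each of the $m+2$ training coalitions has the law of $S_p$, so a block has expected cost $(m+2)p$.

\subsection{Preliminary Lemma}

\begin{lemma}\label{lem:block}
If $L\ge\max\{20,\,6\log K,\,2\log(Nm)\}$, then
\[
\E\|Y_p\|^2\le\frac{2L\,\sigma(p)^2}{\delta^2\bar p^2},
\qquad
\|\E Y_p-\beta(p)\|\le\frac{17\,\sigma(p)}{\delta}\sqrt{\frac{L}{m\bar p}} .
\]
\end{lemma}

\begin{proof}
Put $W=U(x)-U(S^\circ)$. Since $\E W^2=2\sigma(p)^2$ and $\|\hat c\|^2\le L$, the first bound holds.

Let $\mathcal A$ be the active set, and put $c=\E[x-\bar x\mid\mathcal A,\bar x,h(x)]$, extended by zero outside $\mathcal A$. Point $i$ lies in $J$ with probability $2\delta\bar p$. Given this, $x_i$ is a fair sign, and the other points are included independently with probability $p$. Hence $\E[U(x)(x_i-\bar x_i)]=\delta\bar p\,\beta_i(p)$. Since $U(x)$ is a function of $h(x)$ and $\E c=0$, we get
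\begin{equation}\label{eq:identity}
\beta(p)=\E[Wc]/(\delta\bar p).
\end{equation}

We claim that, for every active set,
\begin{equation}\label{eq:centroid}
\E\bigl[\|\hat c-c\|^2\mid\mathcal A\bigr]\le65L/m .
\end{equation}
Condition on $\mathcal A$, and absorb the losses of the included inactive points into the penalty. Theorem~\ref{thm:stability} applies on the active points. Let $g_h$ be the fraction of completions at which $h$ wins. Put $g=g_{h(x)}$ and $\eta=1/(Nm)$, and note that $e^{-L/2}\le\eta$.

\emph{Small cells.} By~\eqref{eq:list}, $\PP(g<\eta)\le2\eta+e^{-L/2}\le3\eta$. Both $c$ and $\hat c$ have norm at most $\sqrt N$, so this event contributes at most $12/m$.

\emph{Library error.} Let $\mathcal B=\{h(x^1),\dots,h(x^m)\}$. Again by~\eqref{eq:list},
\[
\PP\bigl(h(x)\notin\mathcal B\bigr)\le\E\sum_{h\in\mathcal L}g_h(1-g_h)^m+e^{-L/2}\le\frac2m .
\]
The set $\widehat C$ contains every completion at which $h(x)$ wins. Let $\hat g\ge g$ be its density, and put $f=1-g/\hat g$. For $h\in\mathcal B$, let $\hat g_h$ be the fraction of completions at which $h$ is best in $\mathcal B$. These fractions sum to one, so
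\[
\sum_{h\in\mathcal B}g_h\Bigl(1-\frac{g_h}{\hat g_h}\Bigr)\le\sum_{h\in\mathcal B}(\hat g_h-g_h)=\sum_{h\notin\mathcal B}g_h .
\]
Using $f\le1$ when $h(x)\notin\mathcal B$, we obtain $\E f\le2\,\PP(h(x)\notin\mathcal B)\le4/m$.

Let $\tilde c$ be the centroid of $\widehat C-\bar x$. Then $\tilde c-c=f(c'-c)$, where $c'$ is the corresponding centroid of the surplus completions, which have density $f\hat g$. On $\{g\ge\eta\}$, Lemma~\ref{lem:aux}(a) gives $\|c\|^2\le L$ and, if $f>0$, $\|c'\|^2\le L+2\log(1/f)$. On this event, therefore,
\[
\|\tilde c-c\|^2\le f^2\bigl(4L+4\log(1/f)\bigr)\le8Lf .
\]

\emph{Sampling error.} Given $\widehat C$, the number $R$ of accepted samples in step 6 is binomial with mean $(Nm)^2\hat g$. On $\{g\ge\eta\}$, the mean squared distance from their average to $\tilde c$ is at most
\[
\E\frac{2N}{R+1}\le\frac{2N}{(Nm)^2\eta}=\frac2m .
\]
The projection does not increase the distance to $c$, because $\|c\|^2\le L$. The total is at most $12/m+2(32L/m)+2(2/m)\le65L/m$, which proves~\eqref{eq:centroid}.

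Finally, let $v$ be a unit vector. The difference $\hat c-c$ is supported on $\mathcal A$, and $\E\sum_{i\in\mathcal A}v_i^2=2\bar p$. Thus $\E\ip{v}{\hat c-c}^2\le130\,\bar pL/m$. The bias bound follows from~\eqref{eq:identity} and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Convergence to the Shapley Value}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:binary} and~\ref{as:K}, for every $\varepsilon\in(0,1)$ there is a randomized algorithm with expected training cost
\begin{equation}\label{eq:cost}
O\bigl(\varepsilon^{-4}\log^{64}(KN/\varepsilon)\bigr)
\end{equation}
whose output satisfies, for every $F$,
\[
\E\|\hat\phi-\phi\|^2\le\varepsilon^2V .
\]
The coalitions are drawn in advance, independently of the data and of $F$. The output is linear in the values of $F$ on the trained models. All other computation takes time polynomial in $N$, $\log K$ and $1/\varepsilon$.

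Likewise, the Banzhaf value can be estimated with mean squared error at most $\varepsilon^2\sigma(1/2)^2$, with the number of runs bounded by~\eqref{eq:cost}.
\end{theorem}

\begin{proof}
Set
\[
L=C_1\log\frac{KN}{\varepsilon},\qquad m=\Bigl\lceil\Bigl(\frac{68L}{\delta\varepsilon}\Bigr)^2\Bigr\rceil,\qquad p_0=\frac{\varepsilon}{256N^2}.
\]
We have $m=O(L^{32}/\varepsilon^2)$. So for a large absolute constant $C_1$, Lemma~\ref{lem:block} applies and $L\ge1+\log(1/p_0)$. On $[p_0,1-p_0]$ define the probability density
\[
\pi(p)=\frac{1-p}{Z\bar p^2},
\]
whose normalizing constant satisfies $1\le Z=O(1/p_0)$. Draw $M=\lceil4LZ/(\delta\varepsilon)^2\rceil$ independent values $p_1,\dots,p_M$ from $\pi$. Run an independent block at each, and return
\[
\hat\phi=\frac1M\sum_{j=1}^M\frac{Y_{p_j}}{\pi(p_j)} .
\]

\emph{Variance.} By Lemma~\ref{lem:block} and~\eqref{eq:V}, the total variance is at most $2LZV/(M\delta^2)\le\varepsilon^2V/2$.

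\emph{Bias on the interval.} The Cauchy--Schwarz inequality gives
\[
\int_{p_0}^{1-p_0}\frac{\sigma(p)}{\sqrt{\bar p}}\,dp\le\sqrt V\Bigl(\int_{p_0}^{1-p_0}\frac{1-p}{\bar p}\,dp\Bigr)^{1/2}\le\sqrt{LV}.
\]
Hence $\E\hat\phi$ is within $17L\sqrt V/(\delta\sqrt m)\le\varepsilon\sqrt V/4$ of $\int_{p_0}^{1-p_0}\beta(p)\,dp$.

\emph{Endpoints.} The function $P(p)=\|\beta(p)\|^2$ is a nonnegative polynomial of degree less than $2N$. Let $P^*$ be its maximum on $[0,1]$. Markov's polynomial inequality gives $|P'|\le8N^2P^*$, so $P\ge P^*/2$ on an interval of length $1/(16N^2)$. By~\eqref{eq:owen},
\[
V\ge\int_0^1pP(p)\,dp\ge\frac{P^*}{1024N^4}.
\]
The two omitted intervals therefore contribute at most $2p_0\cdot32N^2\sqrt V=\varepsilon\sqrt V/4$. The total bias is at most $\varepsilon\sqrt V/2$, which proves the error bound.

\emph{Cost.} Since $p(1-p)\le\bar p$, the expected cost is
\[
M(m+2)\int p\,\pi(p)\,dp\le\frac{M(m+2)}{Z}\int_{p_0}^{1-p_0}\frac{dp}{\bar p}=O\Bigl(\frac{L^4}{\delta^4\varepsilon^4}\Bigr)=O\Bigl(\frac{L^{64}}{\varepsilon^4}\Bigr).
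\]
Both $M$ and the work per block are polynomial in $N$, $L$ and $1/\varepsilon$.

For the Banzhaf value, average $\lceil16L/(\delta\varepsilon)^2\rceil$ blocks at $p=1/2$ and apply Lemma~\ref{lem:block} in the same way.
\end{proof}

\subsection{Convergence for Random Samples}

The Shapley values of an accuracy utility sum to at most one in absolute value, so their natural scale is $1/N$. In the standard statistical setting, the estimator resolves this scale.

\begin{corollary}\label{cor:iid}
Let $\mathcal H$ be a countable class of binary classifiers with VC dimension $D\ge1$. Let $r=0$, with ties broken by an enumeration of $\mathcal H$. Let the data be independent samples from any distribution. Let $F$ be the population accuracy, or the accuracy on at least $N$ fresh samples. Then an expected training cost of $\mathrm{poly}(D,\log N,1/\varepsilon)$ suffices for
\[
\E\sum_{i=1}^N|\hat\phi_i-\phi_i|\le\varepsilon .
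\]
Here $\phi$ is the exact Shapley value of the realized dataset, and the expectation is over the data and the algorithm.
\end{corollary}

\begin{proof}
On $j\ge1$ samples, the largest deviation over $\mathcal H$ between empirical and population error has second moment $O(D/j)$~\cite[Chapter~13]{blm}. For a fixed $S$, the difference between $U(S)$ and the optimal population accuracy therefore has second moment $O(D/(|S|+1))$. Since $\E(|S_p|+1)^{-1}\le1/(Np)$,
\[
\E\sigma(p)^2=O\bigl(\min\{1,\ D/(Np),\ N(1-p)\}\bigr).
\]
Splitting~\eqref{eq:V} at $p=1/N$ and $p=1-1/N^2$ gives $\E V=O(D\log N/N)$. Apply Theorem~\ref{thm:main} with accuracy a small multiple of $\varepsilon/\sqrt{D\log N}$, and use $\|\cdot\|_1\le\sqrt N\|\cdot\|$.
\end{proof}

\section{Sharpness Verification}

Suppose that $|F|\le1$ and $K=N^{O(1)}$. Since $V=O(\log N)$, Theorem~\ref{thm:main} reaches any constant Euclidean error at polylogarithmic cost. We now show that this depends on each of three ingredients: access to the losses, limited capacity, and the restriction on the loss values.

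\begin{theorem}\label{thm:lower}
There is $c>0$ such that the following holds for all large $N$ divisible by $8$. In each setting below, an algorithm that guarantees $\E\|\hat\phi-\phi\|^2\le c$ whenever $|F|\le1$ has worst-case expected cost at least $cN$.
\begin{enumerate}
\item[(a)] The losses are binary and $K=3$, but the algorithm observes only utility values.
\item[(b)] The algorithm has the access of Section~\ref{sec:cost}, and $\mathcal H$ is any class with $D\ge N$. The worst case is over the dataset, the penalty and $F$.
\item[(c)] The algorithm has the access of Section~\ref{sec:cost} and chooses its coalitions in advance. The losses are real-valued and $K=O(N^6)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Split the points into known halves $A$ and $B$, and split $B$ uniformly at random into hidden halves $B_+$ and $B_-$. Model $h_0$ errs everywhere and has penalty $0$. Model $h_\pm$ errs exactly on $B_\mp$ and has penalty $N/8$. Put $F(h_0)=0$ and $F(h_\pm)=\pm1$, and let $h_0$ win ties. Every coalition of size at most $N/8$ has utility $0$.

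Adding a point of $B_+$ either leaves the output unchanged or changes it to $h_+$, so its marginal contribution is nonnegative. The contribution is $2$ when $|S\cap A|>N/8$ and the point decides the comparison between $h_+$ and $h_-$. For $p\in[1/2,3/4]$ this has probability $\Omega(N^{-1/2})$, by the local limit theorem for binomial sums. By~\eqref{eq:owen}, $\phi_i\ge c_1/\sqrt N$ on $B_+$ for an absolute $c_1>0$. In the same way, $\phi_i\le-c_1/\sqrt N$ on $B_-$.

Suppose the expected cost is below $cN$. By Markov's inequality, with probability at least $1/2$ the cost is at most $4cN$ and the squared error is at most $4c$. For small $c$, the signs of $\hat\phi$ then identify the hidden split on nine tenths of $B$, after at most $32cN$ runs of size above $N/8$. Fix the random choices of the algorithm. Such executions have at most $3^{32cN}$ different outputs. Each output is this accurate for only an $e^{-\Omega(N)}$ fraction of the splits. For small $c$ this is a contradiction.

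(b) Take a shattered set as the dataset, and select one model for each loss vector. Give each selected model a penalty equal to half the number of points it classifies correctly. Give all other models penalty $N$. Training on $S$ returns the selected model that is correct exactly on $S$. We may therefore choose $F$ to reproduce the game in (a). The returned model reveals nothing further about the hidden split, so the proof of (a) applies.

(c) Start from the instance in (a). Draw $a_i$ uniformly from $\{1,\dots,N^5\}$ and $\xi_{j,i}$ uniformly from $[0,N^4]$, all independently. The models are the pairs $(j,h)$ with $j\in\{0,\dots,N^6\}$ and $h\in\{h_0,h_+,h_-\}$. Their losses and penalties are
\[
\ell_i(h)+\xi_{j,i}-4N^5ja_i
\qquad\text{and}\qquad
r(h)+2N^5j^2 .
\]
Write $a(S)=\sum_{i\in S}a_i$. Up to a constant, the part of the objective involving $j$ is $2N^5(j-a(S))^2+\sum_{i\in S}\xi_{j,i}$. The last sum lies in $[0,N^5]$. So training returns $(a(S),h(S))$, and the choice $F(j,h)=F(h)$ gives the game in (a).

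A cost of at most $N$ allows at most $N^2+1$ distinct coalitions. They are chosen in advance, so their sums $a(S)$ are distinct except with probability $O(1/N)$. Each of these coalitions then uses fresh variables $\xi_{j,i}$. The laws of $\ell_i(h)+\xi_{j,i}$ and $\xi_{j,i}$ differ by at most $N^{-4}$ in total variation. Hence all observations can be simulated from the utility values, up to total variation $O(1/N)$, and the proof of (a) applies again.
\end{proof}

\section{Conclusion}

For classification by regularized empirical risk minimization, the VC dimension determines whether data valuation needs few training runs or many. If it is finite, all retraining-based Shapley values can be estimated at polylogarithmic training cost, without smoothness or convexity. If it is infinite, the worst-case cost is at least linear in $N$. The upper bound comes from the noise stability of the exact minimizer.

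The result has three limitations. First, the exponent in~\eqref{eq:cost} is large and has not been optimized, so the bound is asymptotic and does not establish a practical speedup. Second, the error is measured against $\sqrt V$, which can exceed $\|\phi\|$. Third, the proof requires exact minimization of a binary loss, and does not cover approximate training with a surrogate loss. It remains open whether a cost nearly linear in $D\log N$ suffices, and whether adaptively chosen coalitions can overcome Theorem~\ref{thm:lower}(c).

\end{document}
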